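# BAYESIAN AGENTS AND RESTRICTED PARAMETERS: OBJECTIVE CONVERGENCE OF BELIEFS ON CURVED SURFACES

Claude

*Autonomous unpublished manuscript*

### Abstract

The martingale convergence theorem makes a Bayesian agent's beliefs converge for almost every value of the unknown parameter. An economist whose theory imposes an equation on the parameters, however, has placed the truth in a null set. We ask whether he may still count on convergence. We work in the sequential framework of El-Gamal and Sundaram (1989), with signals that are linear in the parameter and have normal errors. Suppose the restriction defines a smooth hypersurface with which no line has contact of infinite order. We prove that under any policy, and at almost every point of that hypersurface, beliefs converge to a limit whose support contains the truth. The economist's measure on beliefs converges as well. No excitation condition is needed. We then show that these conclusions fail on hyperplanes, on a class of ruled hypersurfaces, and in codimension two or more. There, every optimizing agent in a suitable two-action problem alternates forever between near certainty of the truth and near certainty of a false value. With two parameters, convergence is guaranteed almost everywhere on a connected analytic curve if and only if the curve is not straight.

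*Keywords: Bayesian learning, objective convergence, priors on priors, adaptive regression, cross-parameter restrictions.*

## 1 Introduction

El-Gamal and Sundaram [5] distinguish two senses in which the beliefs of an optimizing agent may converge. *Subjective* convergence holds almost surely under the agent's own prior, and follows from the martingale property, as in Easley and Kiefer [4]. *Objective* convergence holds almost surely under the true parameter $\theta^*$, and is what the modelling economist needs. They prove that the first implies the second when the parameter space is countable, and observe that their argument is silent about any given $\theta^*$ in a continuum. They also give the economist a prior $\mu_0$ over agents' priors, and ask whether the resulting measures $\mu_t$ on beliefs converge.

One might hope to dismiss the continuum case on the ground that the bad values of $\theta^*$ form a null set. But economic theories impose restrictions, and restrictions define null sets. Take a monopolist with zero marginal cost who is learning the demand curve $p=a+bq$. If free entry has driven his maximal profit down to a fixed cost $\Pi$, the truth lies on the parabola $a^2=-4b\Pi$. If the model is calibrated so that optimal output is $q_0$, the truth lies on the line $a=-2bq_0$. A monopolist with a prior density regards both events as impossible. The economist knows that one of them has occurred. This leads to three questions:

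- i. If the truth satisfies a restriction unknown to the agents, do their beliefs converge at almost every point *of the restriction*?
- ii. If the agents become certain, are they certain of the truth?
- iii. Does $\mu_t$ converge, if only because it averages over priors and sample paths?

On the parabola all three answers are affirmative, whatever the policy. On the line there is a decision problem in which beliefs and $\mu_t$ diverge, and agents are repeatedly almost certain of a false value.

The closest earlier results concern least squares under feedback. Sternby [17], Rootzén and Sternby [16] and Kumar [11] obtain convergence for Lebesgue almost every parameter by a Bayesian argument; Pronzato [15, Section 7.3.2] surveys this work. The corresponding limit theorems in economics, from Kiefer and Nyarko [8] to Kaji, Kandori and Yamamoto [7, Part I, Lemma 3], carry the same qualification. At a fixed parameter, Lai and Wei [13] bound the squared error by the logarithm of the *largest* eigenvalue of the design matrix divided by the smallest. That bound gives nothing when experimentation dies out quickly, as it often does under optimal behavior [7]. Lai and Robbins [12], Lai and Wei [13] and Nassiri-Toussi and Ren [14] show that exceptional parameters do exist.

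To our knowledge, no earlier result gives convergence under arbitrary feedback almost everywhere on a prescribed null set.¹ Our theorem does so. On curved hypersurfaces it also replaces the largest eigenvalue in the Lai–Wei bound by the smallest.

Section 2 sets out the framework. Section 3 takes the viewpoint of an economist who knows the restriction. It shows that beliefs can stray far from the truth only when the restriction has been tested very precisely. Section 4 contains the main step: a curved restriction cannot be tested precisely without learning the parameter in every direction. Section 5 deduces objective convergence. Section 6 gives the counterexample and the characterization for two parameters, and says what remains open in higher dimensions.

---

¹ Fubini's theorem covers almost every translate of a surface, but not the surface itself, to which the policy may be tailored. The martingale theorem for a prior carried by the surface describes a different agent, one who knows the restriction.

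## 2 The Linear Sequential Framework

### 2.1 Notation and Definitions

**N 1** The parameter space $\Theta\subset\mathbb R^d$, $d\ge2$, is compact and convex, with nonempty interior $\Theta^\circ$. A prior is *regular* if it has a continuous, strictly positive density on $\Theta$. The space $P(\Theta)$ of beliefs carries the weak topology, with convergence written $\Rightarrow$.

**N 2** The state space $Y$ and the action space $X$ are standard Borel, and the initial state is fixed. An agent who takes action $x_t$ in state $y_t$ observes
$$w_{t+1}=\langle\varphi_t,\theta\rangle+\varepsilon_{t+1},\qquad \varphi_t=\varphi(y_t,x_t).\tag{2.1}$$
Here $\varphi$ is Borel and the $\varepsilon_t$ are independent standard normals. The next state includes $w_{t+1}$, and its law given $(y_t,x_t,w_{t+1})$ does not involve $\theta$.²

**N 3** A *policy* is a Borel map $g:Y\times P(\Theta)\to X$. The agent plays $x_t=g(y_t,\lambda_t)$, where $\lambda_t$ is his posterior. Given a bounded Borel reward depending on $(x_t,y_t,y_{t+1})$ and a discount factor $\beta\in(0,1)$, a policy is *optimal* if it attains the maximum in the Bellman equation.

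**N 4** Given $g$ and the prior $\lambda_0$, we write $P_\theta$ for the law of the history under $\theta$, and $\mathcal F_t$ for the events observable by date $t$. The economist's prior $\mu_0$ is a probability on the regular priors. His measure $\mu_t$ is the law of $\lambda_t$ when $\lambda_0$ is drawn from $\mu_0$ and the data are generated by $\theta^*$.

**N 5** Put
$$G_t=I+\sum_{s<t}\varphi_s\varphi_s^\top,\qquad \Sigma_t=G_t^{-1},\qquad m_t=\Sigma_t\sum_{s<t}\varphi_sw_{s+1}.$$
Thus $m_t$ is the recursive least squares estimate. Let $\kappa_t$ be the least eigenvalue of $G_t$, and let $\gamma_t$ be the density of $N(m_t,\Sigma_t)$. The *unidentified subspace* is
$$U=\Big\{v:\sum_t\langle\varphi_t,v\rangle^2<\infty\Big\}.$$

**N 6** $B$ is the closed unit ball, and $\mathcal H$ is $(d-1)$-dimensional surface measure.

The matrices $\Sigma_t$ decrease to a limit $\Sigma_\infty$. Since $v^\top G_tv=\sup_\xi(2\langle\xi,v\rangle-\xi^\top\Sigma_t\xi)$, the range of $\Sigma_\infty$ is $U$. In particular, $U=\{0\}$ exactly when $\kappa_t\to\infty$.

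**Definition 2.1** *Objective convergence holds at $\theta$ if, $P_\theta$-almost surely, $\lambda_t$ converges to a belief whose support is $(\theta+U)\cap\Theta$.*

This requires the agent to learn everything his actions identify, and to learn nothing false.

---

² Several equations with known error covariance can be standardized and read one at a time. Regressors may be unbounded, so controlled autoregressions are included. We do not impose the compactness and full-support assumptions that [5] places on the state.

### 2.2 Reduction to a Normal Prior

**Lemma 2.1** *Let $\lambda_0$ be regular and $\theta\in\Theta^\circ$. On any history along which $m_t$ converges to a point of $\theta+U$, the beliefs $\lambda_t$ converge to a belief with support $(\theta+U)\cap\Theta$.* ○

**Proof:** If $p_0$ is the prior density, then $\lambda_t$ has density proportional to $h\gamma_t$, where $h=1_\Theta\,p_0/\gamma_0$. The laws $N(m_t,\Sigma_t)$ converge to a normal law equivalent to Lebesgue measure on $\theta+U$. This affine space meets $\Theta^\circ$, so by convexity the limit law gives $\partial\Theta$ measure zero. Thus $h$ is bounded, is almost everywhere continuous under the limit law, and has positive integral under it. The claim follows. ■

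Fix $g$ and $\lambda_0$, and let $P_\gamma=\int_{\mathbb R^d} P_\theta\,\gamma_0(\theta)\,d\theta$. This is the law used by an onlooker with a standard normal prior. His posterior density is $\gamma_t$, so $m_t$ is an $L^2$-bounded martingale and converges $P_\gamma$-almost surely. Bayes' rule also gives, for every $\theta$,
$$\frac{dP_\theta}{dP_\gamma}\Big|_{\mathcal F_t}=\frac{\gamma_t(\theta)}{\gamma_0(\theta)}.\tag{2.2}$$

The study of $m_t$ in Sections 3–5 uses only that $\varphi_t$ is determined by past observations. We may therefore assume there that $|\varphi_t|\le1$. To arrange this, take $n=\max(1,\lceil|\varphi_t|^2\rceil)$ and auxiliary independent standard normals $\xi_1,\dots,\xi_n$ with average $\bar\xi$. Replace the signal $w$ by the $n$ successive signals $w/\sqrt n+\xi_i-\bar\xi$. These are independent observations of the form (2.1) with regressor $\varphi_t/\sqrt n$, and together they determine $w$. The original sequence $(m_t,G_t)$ is a subsequence of the new one. With this convention,
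$$G_t\le G_{t+1}\le2G_t.\tag{2.3}$$

## 3 Beliefs as Seen by an Economist Who Knows the Restriction

Let $M\subset\Theta^\circ$ be an embedded $C^\infty$ hypersurface. Locally $M=\{F=0\}$ with $\nabla F\neq0$.

**Definition 3.1** *A point $\theta\in M$ is curved if, for every $v\ne0$, some derivative of $s\mapsto F(\theta+sv)$ is nonzero at $s=0$.*

A point with definite second fundamental form is curved. If $M$ is real analytic, a point is curved unless it is interior to a line segment contained in $M$.

Fix a curved point. By compactness of the unit sphere, we can choose an open ball $O$ around it, an integer $\ell\ge1$, a number $c_0>0$ and a function $F\in C_c^\infty(\mathbb R^d)$ with the following properties.

**A 1** $M_0:=M\cap O=\{F=0\}\cap O$, and $|\nabla F|\ge c_0$ on $O$.

**A 2** For each unit vector $v$ there is $i\in\{1,\dots,\ell\}$ such that $|\partial_v^iF|\ge c_0$ throughout $O$.

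In Sections 3–5, $C$ and $c$ denote positive constants that do not depend on the policy, the date, or the small parameter $\eta$ introduced below.

By Rolle's theorem and A 2, every line meets $M_0$ in at most $\ell$ points. Moreover, for $\theta\in M_0$, $|v|=1$ and $0<h\le c$,
$$\sup_{|s|\le h}|F(\theta+sv)|\ge c\,h^\ell.\tag{3.1}$$
Indeed, the Taylor polynomial of degree $\ell$ satisfies such a bound by equivalence of norms on polynomials, and the remainder is $O(h^{\ell+1})$.

Let $\mathbf P$ be the joint law of $\theta$ and the history when $\theta$ is drawn from normalized surface measure on $M_0$. Stopping times always refer to $(\mathcal F_t)$, so they do not use $\theta$. Define
$$D_t=|\Sigma_t^{-1/2}(\theta-m_t)|,\qquad \sigma_t=|\Sigma_t^{1/2}\nabla F(\theta)|.$$
The first is the estimation error in standard units. The second is the standard error with which the data measure a violation of the restriction near $\theta$. It is nonincreasing in $t$.

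**Lemma 3.1** *For every stopping time $\tau$ and every $A\in\mathcal F_\tau$ contained in $\{\tau<\infty\}$,*
$$\mathbf E\big[1_A\,\sigma_\tau e^{D_\tau^2/4}\big]\le C\,P_\gamma(A).$$
○

**Proof:** Apply (2.2) on each event $\{\tau=t\}$. Since $\gamma_0$ is bounded below on $M_0$, it suffices to show that on every history
$$\int_{M_0}\sigma_t\,e^{D_t^2/4}\gamma_t\,d\mathcal H\le C.$$
Let $e_i$ be orthonormal eigenvectors of $\Sigma_t$, with eigenvalues $s_i^2$, and let $n$ be the unit normal to $M_0$. Then
$$\sigma_t\le C\sum_is_i|\langle n,e_i\rangle|,\qquad e^{D_t^2/4}\gamma_t=\prod_j\frac{\exp\big(-\langle\theta-m_t,e_j\rangle^2/4s_j^2\big)}{\sqrt{2\pi}\,s_j}.$$
Consider the $i$th term of the sum. The product of $s_i$ and the $i$th factor is at most one. The other factors depend only on the projection of $\theta$ onto $e_i^\perp$, over which they integrate to $2^{(d-1)/2}$. On $M_0$ this projection has Jacobian $|\langle n,e_i\rangle|$ and is at most $\ell$-to-one. By the area formula, the term contributes at most $C\ell\,2^{(d-1)/2}$. ■

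Large errors are therefore improbable unless $\sigma_t$ is very small. It remains to bound $\sigma_t$ from below.

## 4 A Curved Restriction Cannot Be Tested Without Learning

Picture the agent's uncertainty as the ellipsoid $\Sigma_t^{1/2}B$. For $\sigma_t$ to be tiny while $\kappa_t$ is moderate, this ellipsoid must be long and almost exactly tangent to $M$ at the truth. For a fixed ellipsoid that is unlikely. The difficulty is that the agent may keep turning the ellipsoid in response to the data. We follow it through a bounded number of stages, and show that at each stage $F$ is likely to remain controlled by its linear part.³

We use two classical facts.

- *John's theorem* [6]. A convex body $V=-V$ in $\mathbb R^d$ satisfies $TB\subset V\subset\sqrt d\,TB$ for some invertible matrix $T$.
- *The Brudnyi–Ganzburg inequality* [3]. If $p$ is a real polynomial of degree at most $k$, $V\subset\mathbb R^n$ is a convex body and $0<\delta<1$, then $|p|<\delta\sup_V|p|$ on at most a fraction $4n\delta^{1/k}$ of $V$.

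**Lemma 4.1** *For each $k\ge2$ there is $C_0=C_0(d,k)$ with the following property. Let $f$ be smooth on $B$, with $f(0)=0$, $|\nabla f(0)|=1$ and $\|\nabla^if\|\le1$ for $2\le i\le k+1$. Let $Z=\{f=0\}$, let $J$ be a $d\times d$ matrix with $\|J\|\le1$, and let $0<r\le1/8$ and $0<\delta<1$. Then $\mathcal H(Z\cap rB)\ge r^{d-1}/C_0$, and*
$$\sup_{|u|\le r}|f(z+Ju)|\le C_0\,\delta^{-1}r\,\big(|J^\top\nabla f(z)|+r^k\big)\tag{4.1}$$
*for all $z\in Z\cap rB$ outside a set of surface measure at most $C_0\delta^{1/k}r^{d-1}$.* ○

**Proof:** Rotate so that $\nabla f(0)$ is the last coordinate vector, and write $z=(z',z_d)$. On the cylinder $|z'|,|z_d|\le1/4$ we have $\partial_df\ge1/2$ and $|f-z_d|\le1/16$. There $Z$ is the graph of a function $\psi$ with $\psi(0)=0$ and $|\nabla\psi|\le1$. The derivatives of $\psi$ through order $k+1$ are bounded in terms of $d$ and $k$. The graph over $|z'|\le r/2$ lies in $rB$, which gives the lower bound on area.

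Put $a(z')=J^\top\nabla f(z',\psi(z'))$ and $\bar a=\sup_{|z'|\le2r}|a(z')|$. On $|z'|\le2r$, the function $a$ is within $Cr^k$ of its Taylor polynomial of degree $k-1$. Apply the Brudnyi–Ganzburg inequality to the component of that polynomial with the largest supremum. Outside a set of $z'$ of measure $C\delta^{1/k}r^{d-1}$, we obtain
$$\bar a\le C\delta^{-1}\big(|a(z')|+r^k\big).$$

For any $\zeta\in2rB$,
$$|J^\top\nabla f(\zeta)|\le\bar a+|\zeta_d-\psi(\zeta')|\le\bar a+2|f(\zeta)|.$$
So if $z\in Z\cap rB$ and $|e|=1$, the function $\phi(s)=f(z+sJe)$ satisfies $\phi(0)=0$ and $|\phi'|\le\bar a+2|\phi|$ on $[0,r]$. Gronwall's inequality gives $|\phi|\le2r\bar a$, and (4.1) follows. ■

Fix a compact set $K\subset M_0$, on which constants may now depend. For $\eta>0$ put
$$N=56d\ell,\qquad k=24N\ell,\qquad R=\eta^{-1/(8\ell)},\qquad L=R^{1/N}.$$
Then $R^{-N}=\eta^{7d}$ and $L^{-k}=\eta^3$. For a convex body $E=-E$ let
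$$\sigma_E(\theta)=\max_{u\in E}\langle\nabla F(\theta),u\rangle.$$
When $E=\Sigma_t^{1/2}B$, this is $\sigma_t$.

**Definition 4.1** *$E$ is $\rho$-tame at $\theta\in M_0$ if $\sup_{u\in\rho E}|F(\theta+u)|\le L\rho\,\sigma_E(\theta)$.*

**Lemma 4.2** *The following holds for all $\eta$ below a threshold depending only on the local data of Section 3 and on $K$. Let $E$ and $E'=\Sigma^{1/2}B$ be nondegenerate centered ellipsoids with*
$$E'\subset E\subset B,\qquad E\subset R(E'+\eta^3B).\tag{4.2}$$
*Let $0<\rho\le R^{-2}$ and $m\in\mathbb R^d$, and put $D(\theta)=|\Sigma^{-1/2}(\theta-m)|$. Let $\pi$ be the probability on $M_0$ with $\mathcal H$-density proportional to $e^{-D^2/2}/\gamma_0$. Let $S$ be the set of $\theta\in K$ at which $\sigma_E\ge\eta$, $D\le R$ and $E$ is $\rho$-tame, but $E'$ is not $\rho L^{-3}$-tame. Then $\pi(S)\le CL^{-1/k}$.* ○

**Proof:** Note first that (4.2) gives
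$$\sigma_E(\theta)\ge\eta\quad\Longrightarrow\quad\sigma_{E'}(\theta)\ge\eta/R-C\eta^3\ge\eta^2.\tag{4.3}$$

*Choice of coordinates.* Let $V=RE'\cap(E+\eta^2B)$. Then $E'\subset V\subset RE'$ and $V\subset E+\eta^2B$. Each point of $E$ is within $R\eta^3\le\eta^2$ of a point of $RE'$, and that point belongs to $V$. Hence $E\subset V+\eta^2B$ as well. Choose $T$ with $TB\subset V\subset\sqrt d\,TB$. Then $\|T\|\le2$.

Fix $\theta_0\in S$ and put $s=|T^\top\nabla F(\theta_0)|$. Since $|\sigma_V-\sigma_E|\le C\eta^2$, the number $s$ is within a constant factor of $\sigma_E(\theta_0)\ge\eta$. Define
$$f_1(z)=\frac{F(\theta_0+\rho Tz)}{\rho s}.$$
Tameness of $E$ gives $|f_1|\le CL$ on $B$. Also $\|\nabla^{k+1}f_1\|\le C\rho^k/\eta\le1$. By Taylor's theorem and equivalence of norms on polynomials, all derivatives of $f_1$ through order $k+1$ are at most $CL$ on $B$. For small $\eta$, the function $f(z)=L^2f_1(z/L^2)$ therefore satisfies the hypotheses of Lemma 4.1.

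*The local estimate.* Apply that lemma with
$$J=d^{-1/2}T^{-1}\Sigma^{1/2},\qquad r=\sqrt d/L,\qquad\delta=2C_0/L.$$
Here $\|J\|\le1$ because $E'\subset\sqrt d\,TB$. Write $\theta(z)=\theta_0+\rho L^{-2}Tz$. Then
$$F(\theta(z))=\rho L^{-2}s\,f(z),\qquad |J^\top\nabla f(z)|=\frac{\sigma_{E'}(\theta(z))}{\sqrt d\,s}.$$
As $u$ ranges over $rB$, the point $\theta(z+Ju)$ ranges over $\theta(z)+\rho L^{-3}E'$.

Suppose $z\in Z\cap rB$ and $\theta(z)\in S$. By (4.3) and $s\le C$, we have $r^k=d^{k/2}\eta^3\le|J^\top\nabla f(z)|$. If (4.1) held at $z$, it would give
$$\sup_{u\in\rho L^{-3}E'}|F(\theta(z)+u)|\le\rho L^{-2}\sigma_{E'}(\theta(z)).$$
This says that $E'$ is $\rho L^{-3}$-tame at $\theta(z)$, contrary to $\theta(z)\in S$. Such points $z$ therefore make up at most a fraction $CL^{-1/k}$ of the area of $Z\cap rB$.

*From area to $\pi$.* Let $Q(\theta_0)=\theta(rB)$. It lies in $\theta_0+R^{-1}E'$, and hence in $O$ for small $\eta$. On it $|D^2-D(\theta_0)^2|\le3$, because $D(\theta_0)\le R$. The surface Jacobian of $z\mapsto\theta(z)$ on $Z$ is a constant multiple of $|\nabla F(\theta(z))|/|\nabla f(z)|$, a ratio bounded above and away from zero. In the coordinates $z$, the density of $\pi$ thus varies by a bounded factor on $Z\cap rB$. Consequently
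$$\pi\big(S\cap Q(\theta_0)\big)\le CL^{-1/k}\,\pi\big(Q(\theta_0)\big).$$

The sets $Q(\theta_0)$ are translates of one ellipsoid. Choose a maximal family of centers in $S$, none lying in the translate around another. These translates cover $S$. Their half-size copies are disjoint, so no point is covered more than $3^d$ times. Summing proves the lemma. ■

**Proposition 4.1** *$\mathbf P$-almost surely, $\inf_t\sigma_t\,\kappa_t^{4\ell}>0$.* ○

**Proof:** We show that for small $\eta$,
$$\mathbf P\{\theta\in K,\text{ and for some }t,\ \kappa_t\le R^2\text{ and }\sigma_t<\eta\}\le C\eta^c.\tag{4.4}$$
Fix a horizon $n$ and let $\tau=n\wedge\inf\{t:\kappa_t>R^2\}$. By (2.3), $\kappa_\tau\le2R^2$. It suffices to bound $\mathbf P\{\theta\in K,\ \sigma_\tau<\eta\}$ uniformly in $n$.

*The stages.* Put $\tilde\Sigma_t=\Sigma_t+\eta^6I$. Let $\tau_0=0$ and
$$\tau_{j+1}=\tau\wedge\inf\{t>\tau_j:\ \tilde\Sigma_t\not\ge2R^{-2}\tilde\Sigma_{\tau_j}\}.$$
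By (2.3), $\tilde\Sigma_{\tau_j}\le R^2\tilde\Sigma_{\tau_{j+1}}$. Comparing support functions, we see that the ellipsoids $E_j=\Sigma_{\tau_j}^{1/2}B$ satisfy (4.2) with $(E,E')=(E_j,E_{j+1})$.

A stage that ends before $\tau$ multiplies $\det\tilde\Sigma$ by at most $2R^{-2}\le R^{-1}$. If $\tau_N<\tau$, it would follow that $\eta^{6d}\le2^dR^{-N}=2^d\eta^{7d}$, which is false for small $\eta$. So $\tau_N=\tau$.

*Tameness gives a lower bound.* Let $\rho_j=R^{-2}L^{-3j}$, so that $\rho_j\ge R^{-5}$ for $j\le N$. Let $H_j$ be the event that $\theta\in K$ and $E_j$ is $\rho_j$-tame at $\theta$. Since $E_0=B$, we have $H_0=\{\theta\in K\}$ for small $\eta$.

Because $\kappa_{\tau_j}\le2R^2$, the ellipsoid $E_j$ contains a vector of length $1/(2R)$. On $H_j$, inequality (3.1) and $L\rho_j\le1$ therefore give
$$\sigma_{\tau_j}\ge c\,(\rho_j/2R)^\ell\ge c\,2^{-\ell}\eta^{3/4}\ge\eta.\tag{4.5}$$

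*Tameness persists.* By (2.2), the conditional law of $\theta$ given $\mathcal F_{\tau_{j+1}}$ is the measure $\pi$ of Lemma 4.2, with $m=m_{\tau_{j+1}}$ and $\Sigma=\Sigma_{\tau_{j+1}}$. Both $E_j$ and $E_{j+1}$ are known at that date. That lemma and (4.5) give
$$\mathbf P\big((H_j\setminus H_{j+1})\cap\{D_{\tau_{j+1}}\le R\}\big)\le CL^{-1/k}.$$
On $H_j$ we have $\sigma_{\tau_{j+1}}\ge\eta^2$ by (4.3). Lemma 3.1 then gives
$$\mathbf P\big(H_j\cap\{D_{\tau_{j+1}}>R\}\big)\le C\eta^{-2}e^{-R^2/4}.$$
Summing over $j<N$ yields $\mathbf P(H_0\setminus H_N)\le C\eta^c$. Together with (4.5) for $j=N$, this proves (4.4).

Finally, apply the Borel–Cantelli lemma along $\eta=2^{-4\ell j}$, for which $R^2=2^j$. Almost surely on $\{\theta\in K\}$, for all large $j$ and all $t$, the inequality $\kappa_t\le2^j$ implies $\sigma_t\ge2^{-4\ell j}$. This is the assertion on $\{\theta\in K\}$. Let $K$ increase to $M_0$. ■

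---

³ Replacing a smooth function by a Taylor polynomial of high degree on very small cells is a device of Yomdin [18]. Sublevel-set estimates are central to Kleinbock and Margulis [10], who likewise show that an almost-everywhere property survives restriction to curved manifolds. Klartag [9] studies controlled Gaussian localization near complex-analytic sets, for a different purpose.

## 5 Objective Convergence and the Limit of the Economist's Measure

**Theorem 5.1** *Let $M\subset\Theta^\circ$ be a $C^\infty$ hypersurface. Fix any policy and any regular prior. Then objective convergence holds at $\mathcal H$-almost every curved point $\theta^*$ of $M$. Moreover, at almost every such point, $P_{\theta^*}$-almost surely on $\{\kappa_t\to\infty\}$,*
$$|m_t-\theta^*|^2=O\Big(\frac{\log\kappa_t}{\kappa_t}\Big).\tag{5.1}$$
○

**Proof:** Countably many patches $M_0$ cover the curved points. By Lemma 2.1 and Fubini's theorem, it suffices to prove two things $\mathbf P$-almost surely. If $\kappa_t$ is bounded, then $m_t$ converges to a point of $\theta+U$. If $\kappa_t\to\infty$, then (5.1) holds.

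*Bounded $\kappa_t$.* By Proposition 4.1, $\sigma_\infty=\lim\sigma_t$ is positive in this case. Lemma 3.1 gives
$$\mathbf E[1_A\sigma_\infty]\le CP_\gamma(A)$$
for $A\in\bigcup_t\mathcal F_t$. By the monotone class theorem, the same holds on the generated $\sigma$-field. Take for $A$ the event that $m_t$ fails to converge, which is $P_\gamma$-null. It follows that $m_t$ has a limit $m_\infty$ almost surely on $\{\sigma_\infty>0\}$.

Lemma 3.1 and Fatou's lemma also give $\liminf D_t<\infty$ almost surely on that event. For every $s$,
$$(\theta-m_\infty)^\top G_s(\theta-m_\infty)\le\liminf_tD_t^2.$$
Letting $s\to\infty$ shows that $\theta-m_\infty\in U$.

*Unbounded $\kappa_t$.* Put $e_j=(16\ell j\,2^{-j})^{1/2}$ and define stopping times
$$u_j=\inf\{t:\kappa_t\ge2^j\},\qquad v_j=u_{j+1}\wedge\inf\{t\ge u_j:|m_t-m_{u_j}|>2e_j\}.$$
Let $\tau_j$ denote either sequence. On $\{\kappa_t\to\infty\}$ it is finite, and $2^j\le\kappa_{\tau_j}\le2^{j+2}$. By Lemma 3.1,
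$$\sum_jj^{-2}\sigma_{\tau_j}\exp(D_{\tau_j}^2/4)<\infty$$
almost surely on this event. Proposition 4.1 then gives $\exp(D_{\tau_j}^2/4)=O(j^22^{4\ell j})$. Hence, for all large $j$, we have $D_{\tau_j}^2\le16\ell j$ and so $|m_{\tau_j}-\theta|\le e_j$.

In particular $|m_{v_j}-m_{u_j}|\le2e_j$. By the definition of $v_j$, this forces $|m_t-m_{u_j}|\le2e_j$ for all $t\in[u_j,u_{j+1}]$. Thus $|m_t-\theta|\le3e_j$ on that interval, which is (5.1). ■

The theorem places no condition on how fast information accumulates in one direction relative to another. It does not use optimality, so it covers every selection from the optimal correspondence. We can now return to the economist's measure.

**Corollary 5.1** *Fix a policy and an economist's prior $\mu_0$. For $\mathcal H$-almost every curved point $\theta^*\in M$:*

*i. $\mu_t$ converges weakly to a measure $\mu_\infty$.*

*ii. $\mu_\infty$-almost every belief has $\theta^*$ in its support.*

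*iii. $\mu_\infty(\{\delta_{\theta^*}\})$ equals the probability, under $\mu_0$ and $\theta^*$, that $\kappa_t\to\infty$.* ○

**Proof:** The law of the history is a Borel kernel in $(\lambda_0,\theta)$. The event that $m_t$ converges to a point of $\theta+U$ is jointly Borel in $\theta$ and the history. By the preceding proof and Fubini's theorem, for almost every curved $\theta^*$ this event has probability one for $\mu_0$-almost every $\lambda_0$. Let $\mu_\infty$ be the law of the limit belief in Lemma 2.1. Part i is bounded convergence. Parts ii and iii follow because that belief has support $(\theta^*+U)\cap\Theta$. ■

## 6 Straight Restrictions: A Problem in Which Beliefs Never Settle

Write $\theta=(a,b,c)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$. Let $\alpha$ and $\chi$ be bounded, uniformly continuous real functions of $c$, and consider
$$\Gamma=\{\theta:\ a=\alpha(c)+\chi(c)\,b\}.\tag{6.1}$$
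When $d=2$, the coordinate $c$ is absent and $\Gamma$ is a line. Up to a permutation of coordinates, (6.1) covers every hyperplane. On $\Theta$ it also covers the saddle $a=bc$. Finally, any smooth manifold of codimension at least two is locally a graph over at most $d-2$ coordinates, and so lies locally in such a set with $\chi=0$.

The mechanism is easiest to see when the restriction is $a=0$. A firm monitors $a$, and is occasionally offered a long commitment that is attractive only if $a$ looks significantly positive. Sooner or later it does, by chance; this is the optional stopping effect discussed by Anscombe [1]. Once committed, the firm observes $a-xb$ for a small $x>0$. The results disappoint. Being confident about $a$, the firm blames $b$.

**Theorem 6.1** *Fix $\Delta>0$, and for $\theta^*=(a^*,b^*,c^*)\in\Gamma$ put $\theta^\Delta=\theta^*+\Delta(\chi(c^*),1,0)$. There is a problem with two actions, bounded regressors and bounded rewards, in which $\kappa_t\to\infty$ on every history, together with nonrandom dates $s_1<t_1<s_2<t_2<\cdots$, such that the following holds. For every discount factor, every optimal policy, every regular prior, and every $\theta^*\in\Gamma$ with $\theta^*,\theta^\Delta\in\Theta^\circ$,*
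$$\lambda_{s_j}\Rightarrow\delta_{\theta^*}\qquad\text{and}\qquad\lambda_{t_j}\Rightarrow\delta_{\theta^\Delta}$$
*in $P_{\theta^*}$-probability. Hence beliefs almost surely fail to converge, and $\mu_t$ fails to converge for every $\mu_0$.* ○

**Proof:** *The environment.* Put $t_0=0$. Stage $j$ begins at date $t_{j-1}$ and has three phases.

1. Each of the $d$ coordinate vectors serves as the regressor for $(j+t_{j-1})^2$ periods. This phase ends at date $s_j$. Put
$$z=s_j,\qquad i^*=\lceil e^{z^2}\rceil,\qquad n_i=(2z)^{2i+2},\qquad h_i=z/\sqrt{n_i}\qquad(1\le i\le i^*).$$

2. Each coordinate of $c$ is sampled $n'$ times, and the vector $\hat c$ of sample means is stored. Define
$$u(\theta)=a-\alpha(\hat c)-\chi(\hat c)\,b.$$
By uniform continuity we can choose $n'\ge z^2$ so large that, for every $\theta^*\in\Gamma\cap\Theta$, we have $|u(\theta^*)|\le n_{i^*}^{-1/2}$ with probability at least $1-1/j$. This phase is omitted when $d=2$.

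3. The last phase has $2n_{i^*}+1$ periods and ends at date $t_j$. The regressor is initially $(1,-\chi(\hat c),0)$, so that the adjusted signal $w-\alpha(\hat c)$ has mean $u(\theta)$. After $n_i$ of these signals the agent receives offer $i$, which he accepts or rejects. If he accepts, he is paid a function of the next adjusted signal. After that signal, the regressor is $(1,-\chi(\hat c)-h_i/\Delta,0)$ until $t_j$. No further offers are made in a stage once one is accepted.

The state records the date, the latest signal, the sums needed for $\hat c$, and the offer accepted in the current stage, if any. Only accepted offers yield rewards. Regressors are bounded, and phase 1 ensures that $\kappa_t\to\infty$.

*The rewards.* Let
$$\psi(s)=\max\{-1,\ 1-z^{1/8}|s-1|\}.$$
On $\Theta$, the values of $u$ lie in a fixed compact interval. On that interval $\psi(u/h_i)$ is uniformly approximable by polynomials in $u$. Each such polynomial equals $Eq(u+\varepsilon)$ for some polynomial $q$. Truncating $q$ at a high level gives a bounded continuous $q_{ji}$ with
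$$|Eq_{ji}(u+\varepsilon)-\psi(u/h_i)|\le0.01$$
on the interval.

List the offers of all stages chronologically. The $n$th pays $\omega_n$ times its function $q_{ji}$. The stakes $\omega_n>0$ are chosen so that all payments are bounded by one and $\omega_{n+1}\le\omega_n/100$. With finitely many actions and bounded rewards, an optimal stationary policy exists [2].

Under any belief and any plan, the offers after the $n$th have expected discounted value at most $0.011\,\omega_n$ in absolute value. So, for every $\beta$, an optimal agent accepts when $\int\psi(u/h_i)\,d\lambda>0.1$ and rejects when this integral is below $-0.1$.

*A comparison of posteriors.* Fix $\theta^*$ and the prior, on which constants may now depend. Suppose a belief $\lambda$ is proportional to $1_\Theta e^W\mathcal N$, where $\mathcal N$ is a normal law, $|W|\le Cz$ on $\Theta$, and $\mathcal N(\Theta)\ge1/C$. Then for every Borel set $S$,
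$$\lambda(S)\le Ce^{2Cz}\mathcal N(S).\tag{6.2}$$
In particular, suppose $z\to\infty$, the covariance of $\mathcal N$ is $O(z^{-2})$, and its mean tends to an interior point. Then $\lambda$ tends to the point mass there.

A single signal contributes at most $C(1+|\varepsilon|)$ in absolute value to the log likelihood ratio against $\theta^*$, uniformly on $\Theta$. With probability tending to one, we may therefore absorb into $W$ the prior, the first $z$ signals, and the one signal on which an accepted offer is paid.

*The dates $s_j$.* Apply this comparison with $j+t_{j-1}$ in place of $z$, absorbing all signals up to date $t_{j-1}$. Phase 1 supplies a normal law with covariance $(j+t_{j-1})^{-2}I$, whose mean tends to $\theta^*$ in probability. Hence $\lambda_{s_j}\Rightarrow\delta_{\theta^*}$ in probability.

*Some offer is accepted.* Let $\zeta_i$ be the sum of the first $n_i$ errors of phase 3, divided by $\sqrt{n_i}$. Then
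$$\zeta_i=\frac{\zeta_{i-1}}{2z}+\Big(1-\frac1{4z^2}\Big)^{1/2}\xi_i\qquad(2\le i\le i^*),$$
with independent standard normals $\xi_i$. As $j\to\infty$, we have $i^*e^{-2z^2}\to0$ and $i^*e^{-(z+1)^2/2}\to\infty$. So, with probability tending to one, $|\zeta_i|\le2z$ for every $i$ and $\xi_i\in[z,z+1]$ for some $i$. For that $i$, $|\zeta_i-z|\le2$.

Work on this event. Require also the bounds on $W$ and $u(\theta^*)$ above, and $|\hat c-c^*|\le z^{-1/2}$. The probability still tends to one.

If offer $i$ is reached, the mean of the adjusted signals is $\bar u_i=u(\theta^*)+\zeta_i/\sqrt{n_i}$. The belief then has the form required for (6.2), where $\mathcal N$ makes the affine coordinates $(u,b,c)$ independent with laws
$$N(\bar u_i,1/n_i),\qquad N(b^*,1),\qquad N(\hat c,I/n').$$
The artificial factor in $b$ is compensated in $W$. Since $|\bar u_i|\le3h_i\le1/z$ and $\theta^*$ is interior, $\mathcal N(\Theta)$ is bounded away from zero.

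Now $\mathcal N\{|u-\bar u_i|>z^{-1/4}h_i\}\le2\exp(-z^{3/2}/2)$. Also $|\bar u_i/h_i-\zeta_i/z|\le1/z$, and $\psi$ has Lipschitz constant $z^{1/8}$. By (6.2), uniformly over the offers reached,
$$\int\psi(u/h_i)\,d\lambda=\psi(\zeta_i/z)+o(1).$$
For large $j$ the agent therefore accepts some offer, at the latest the one with $|\zeta_i-z|\le2$. Whichever offer $i$ he accepts has $\psi(\zeta_i/z)\ge-0.2$, so
$$|\zeta_i/z-1|\le2z^{-1/8}.\tag{6.3}$$

*The dates $t_j$.* After the payment, the agent receives $n''\ge n_i$ adjusted signals with mean $v(\theta)=u(\theta)-h_ib/\Delta$. Their average is $\bar v=v(\theta^*)+\zeta''/\sqrt{n''}$, where $\zeta''$ is standard normal given the history at acceptance.

At date $t_j$ we may thus take for $\mathcal N$ the law under which $(u,v,c)$ are independent, with laws
$$N(\bar u_i,1/n_i),\qquad N(\bar v,1/n''),\qquad N(\hat c,I/n').$$
Under it, $b=\Delta(u-v)/h_i$ has variance at most $2\Delta^2/z^2$ and mean
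$$b^*+\Delta\,\zeta_i/z+O(|\zeta''|/z).$$
By (6.3) this mean tends to $b^*+\Delta$ in probability. Moreover
$$a-a^*=u-u(\theta^*)+\chi(\hat c)(b-b^*).$$
So, as a law on $\theta$, $\mathcal N$ has covariance $O(z^{-2})$ and mean tending to $\theta^\Delta$. The comparison gives $\lambda_{t_j}\Rightarrow\delta_{\theta^\Delta}$ in probability.

Both limits hold almost surely along a subsequence, so beliefs almost surely diverge. Integrating over $\lambda_0$ shows that $\mu_{s_j}$ and $\mu_{t_j}$ converge to the point masses at $\delta_{\theta^*}$ and $\delta_{\theta^\Delta}$ respectively. ■

In this problem each agent assigns probability one to learning the truth, and at Lebesgue almost every parameter he does learn it. Yet on $\Gamma$, at dates known in advance, nearly the whole population agrees on the same false value. The example is built for the purpose. Its state has deterministic components, so it lies outside the full-support assumption of [5].

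For two parameters, as in the monopolist's problem, the two theorems give a complete answer for analytic restrictions.

**Corollary 6.1** *Let $d=2$, and let $M\subset\Theta^\circ$ be a connected, embedded, real-analytic curve. The following are equivalent.*

*i. $M$ is not contained in a straight line.*

*ii. In every problem, for every optimal policy and regular prior, objective convergence holds at almost every point of $M$.*

*iii. In every problem, for every optimal policy and every $\mu_0$, the measures $\mu_t$ converge for almost every $\theta^*\in M$.* ○

**Proof:** If some point of $M$ is not curved, then $M$ contains a segment. By analyticity and connectedness, $M$ then lies in a line. So under i every point is curved, and ii and iii follow from Theorem 5.1 and Corollary 5.1.

If $M$ lies in a line, permute the coordinates so that the line has the form (6.1). For small $\Delta$, Theorem 6.1 applies to all $\theta^*$ in a subset of $M$ of positive length. Both ii and iii then fail. ■

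For $d\ge3$ the classification is not complete. Theorem 5.1 covers every analytic hypersurface in which line segments cover a set of area zero. Theorem 6.1 covers the hypersurfaces (6.1) and, locally, all restrictions of higher codimension. We have not decided the remaining ruled hypersurfaces, of which the circular cone in $\mathbb R^3$ is the simplest.
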